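# From Pixels to Policies: Independent Controllability Makes Factored Reinforcement Learning Sample-Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov decision process with $K$ visible state variables can be learned from a number of episodes polynomial in $K$. Work on disentanglement aims to keep this gain when the variables are mixed into pixels, but its guarantees typically assume the exact dynamics are known over an exponentially large state space. We prove that independent controllability preserves the gain. For noisy, bounded-degree factored dynamics with sparse action effects, an $\varepsilon$-optimal policy can be learned from $\mathrm{poly}(K)\cdot\tilde O(\varepsilon^{-2}\log|\Phi|)$ episodes, where $\Phi$ is any finite class containing the true encoder. The observations may entangle all the variables arbitrarily. The learner uses only inverse, forward and reward losses, and each variable need only be controllable in some context. The proof shows that a factored model that fits random play must predict the *optimal* action values, even if its encoder is wrong on the states that optimal play would go on to visit. Exponential lower bounds show that neither controllability nor noise can simply be dropped.

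## 1 Introduction

Factored reinforcement learning (RL) replaces the number of states by the number of state variables in sample complexity bounds (Kearns and Koller, 1999). It assumes that the agent sees those variables. Rodriguez-Sanchez, Allen and Konidaris (2025) proposed to recover them from pixels by comparing each action with a no-op. Their method, Action-Controllable Factorization (ACF), comes with an identifiability theorem for exact, invertible and sparse solutions. The question that motivates it is left open: *can an agent that sees only entangled observations obtain the exponential savings of factored RL?*

Identifiability does not settle this. Polynomially many episodes reach a vanishing fraction of the state space. An encoder can fit all of them and still fail on the states that matter for control. It can also name the variables differently in different regions. Many tractable classes of MDPs do become intractable behind an unknown observation map (Amortila et al., 2024). The known polynomial guarantee for latent factored MDPs assumes that each part of the observation is emitted by a single variable (Misra et al., 2021), which excludes entanglement.

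We answer the question affirmatively for finite-valued variables, with no restriction on how they are mixed. The argument does not require a globally correct encoder. Action contrasts identify the variables near each visited state, and factored dynamics are so rigid that this local information determines the optimal values.

**Contributions** First, we give what is to our knowledge the first polynomial sample complexity bound for factored RL under arbitrary entanglement (Theorem 3.1). It follows from a bound on the error of the optimal action values in terms of the loss on random play, with no coverage coefficient (Theorem 3.2). Second, we handle uncontrollable variables when the learner also models the observations (Theorem 3.3). Third, when the natural dynamics are persistent, we identify the variables from finite data without assuming that the learned solution is sparse (Theorem 3.4). Finally, we prove exponential lower bounds without controllability and without noise (Theorem 4.1).

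## 2 Background

**Markov Decision Process** An episode has $H$ steps. At step $t$ the agent takes an action $a_t$ from a finite set $A$ in state $s_t$. It receives a reward $r_t\in[0,1]$ whose law depends only on $(t,s_t,a_t)$, with mean $R_t(s_t,a_t)$. If $t<H$, the state independently moves to $s_{t+1}\sim T_t(\cdot\mid s_t,a_t)$. The optimal value functions are $Q_t^*$ and $V_t^*$.

**Factored MDPs** The state space is $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K$, with known finite sets $\mathcal S_i$ of size at least two, and
$$T_t(s'\mid s,a)=\prod_{i=1}^K T_{t,i}(s_i'\mid s,a).$$
A function on $\mathcal S$ is *$\kappa$-local* if it is a sum of functions of at most $\kappa$ variables each. It is *additive* if it is 1-local. A *relabeling* is a bijection of $\mathcal S$ that permutes the variables and renames the values of each.

**Rich Observations** The agent sees only $x_t\sim q_t(\cdot\mid s_t)$, an element of a countable set. Distinct states emit disjoint sets of observations, so $s_t=\phi_t^*(x_t)$ for some encoder $\phi_t^*$. The learner knows a finite class $\Phi$ containing every $\phi_t^*$, and knows nothing else about $q_t$ (Du et al., 2019). An unknown injective rendering $x=o(s)$ is a special case.

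## 3 Planning with Locally Identified Factors

Picture a combination lock filmed through a lens that scrambles all its dials together. Random play never opens the lock, so it cannot teach the agent what an open lock looks like. But around each setting that the agent visits, it can tell the dials apart by nudging them. Occasional slips then show how each small group of parts drives the next. These local rules determine the whole mechanism up to the names of the parts. The agent can therefore choose the right first move before it can recognize the states that follow. It makes that move and refits.

### 3.1 Problem Formulation

**Setting** As in ACF, there is a no-op action $a_0$. Fix an integer $\kappa\ge2$ and numbers $\eta\in(0,1/2]$ and $\gamma\in(0,1]$, all known to the learner. A law $\mu$ on $\mathcal S$ is *smooth* if $\mu(u)\ge\eta\mu(s)$ whenever $u$ and $s$ differ in one variable. We assume the following at every step.

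1. **(A1) Sparse dynamics.** For each action $a$, the factor $T_{t,i}(\cdot\mid s,a)$ has at most $\kappa$ parents in $s$, and $R_t(\cdot,a)$ is $\kappa$-local. Under $a_0$, each variable is a parent of at most $\kappa$ variables. For each $(s,a)$, at most $\kappa$ factors of $T_t(\cdot\mid s,a)$ differ from those of $T_t(\cdot\mid s,a_0)$.
2. **(A2) Noise.** Every $T_{t,i}(v\mid s,a)$ is at least $\eta$, and the initial law is smooth.
3. **(A3) Controllability.** For every variable $i$ and value $v$, there are states $u_k$, actions $a_k$ and coefficients with $\sum_k|\lambda_k|\le1/\gamma$ such that
$$\mathbf 1\{s_i'=v\}=\text{const}+\sum_k\lambda_k\log\frac{T_t(s'\mid u_k,a_k)}{T_t(s'\mid u_k,a_0)}\qquad\text{for all }s'.$$

The parents are unknown, and the variables that an action affects may depend on the state.

**Independent Controllability** Suppose the variables are binary, and for each $i$ there is *some* state in which some action affects only variable $i$, shifting its probability by at least $\gamma$. That log ratio is a constant plus $\lambda\mathbf 1\{s_i'=v\}$ with $|\lambda|\ge4\gamma$, so (A3) holds. This is the core assumption of ACF with a margin. The agent need never visit the state in question.

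Assumption (A3) also allows coupled effects, such as a passenger who moves only with a taxi, because one log ratio can be subtracted from another.

**Notation** Let $W=KH|A|/(\gamma\eta)$. We write $f\lesssim g$ if $f\le W^{c\kappa^2}g$ for an absolute constant $c$. For fixed $\kappa$, this hides only a polynomial. In particular, $\eta$ may be far below $1/(KH)$, so that most episodes of a perturbed deterministic domain contain no noise at all.

### 3.2 Algorithm

**Models** A *candidate* $M$ consists of the following at each step:

- an encoder $\phi_t\in\Phi$;
- a factored kernel $\hat T_t$ whose factors are at least $\eta$ and have at most $\kappa$ parents per action;
- $\kappa$-local rewards $\hat R_t(\cdot,a)$ with values in $[0,1]$.

Candidates need not have sparse action effects. We write $\hat Q_t$ and $\hat V_t$ for the optimal values of the latent MDP $(\hat T,\hat R)$.

**Loss** As in ACF, the inverse model is derived from the factored forward model:
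$$\hat I_t(a\mid z,z')=\frac{\hat T_t(z'\mid z,a)}{\sum_{a'}\hat T_t(z'\mid z,a')}.$$
With $z_t=\phi_t(x_t)$, the loss of an episode from step $h$ onward is
$$\mathcal L_h(M)=\sum_{t=h}^{H-1}\Big[-\beta\log\hat I_t(a_t\mid z_t,z_{t+1})-\log\hat T_t(z_{t+1}\mid z_t,a_t)\Big]+\sum_{t=h}^H\big(\hat R_t(z_t,a_t)-r_t\big)^2.$$
Here $\beta=W^{c_0\kappa^2}$ for a sufficiently large absolute constant $c_0$. The forward term alone would favor a constant encoder. With this weight, the inverse term charges more for any loss of information than the forward term gains.

> **Algorithm 1: Fit, Plan, Advance**
>
> For $h=1,\dots,H$:
> 1. Collect $N$ episodes that follow $\pi_1,\dots,\pi_{h-1}$ and act uniformly at random from step $h$ onward.
> 2. Find a candidate that minimizes the average of $\mathcal L_h$.
> 3. With this candidate, set $\pi_h(x)=\arg\max_a\hat Q_h(\phi_h(x),a)$.
>
> Return $\pi=(\pi_1,\dots,\pi_H)$.

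**Theorem 3.1 (Factored RL from pixels).** *Assume (A1)–(A3), and let $\varepsilon,\delta\in(0,1/2]$. For a suitable*
$$N=\left(\frac{KH|A|}{\gamma\eta}\right)^{O(\kappa^2)}\frac1{\varepsilon^2}\log\frac{|\Phi|}{\varepsilon\delta},$$
*Algorithm 1 uses $HN$ episodes and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The main step holds for every candidate, however it was found. Let $M^*$ be the true model.

**Theorem 3.2 (Random play determines optimal values).** *Assume (A1)–(A3). Follow any policy before step $h$, and act uniformly at random from then on. Every candidate $M$ satisfies*
$$\mathbb E\max_a\big(\hat Q_h(\phi_h(x_h),a)-Q_h^*(s_h,a)\big)^2\;\lesssim\;\mathbb E\big[\mathcal L_h(M)-\mathcal L_h(M^*)\big].$$

Optimal trajectories can be exponentially unlikely under random play, so a change of measure cannot give this inequality. The proof in Appendix A has three steps.

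1. The inverse loss forces the encoder to act as a relabeling on the successors of a typical visited state $s_t$. Call this relabeling $g_t$. It may vary with the step and the trajectory.
2. The noise exposes the states near $s_t$. On those states, the other two losses force $g_{t-1}$ and $g_t$ to carry the true dynamics and rewards to the learned ones.
3. A local function is determined by its values on one small Hamming ball, so this agreement extends to all of $\mathcal S$. A single typical trajectory therefore yields an approximate isomorphism between the two *entire* latent MDPs after step $h$.

**Uncontrollable Variables** Rodriguez-Sanchez et al. close by pointing to variables that no action affects directly. These can be handled if the learner also models the observations. Replace (A3) by a weaker condition.

**(A3′) Variability.** The identity in (A3) holds with log ratios $\log\big[T_t(s'\mid u_k,a_k)/T_t(s'\mid u_k',a_k')\big]$ between arbitrary state–action pairs.

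Suppose the learner knows a finite class $\mathcal Q$ of decodable emission kernels containing every $q_t$. A candidate now selects $\hat q_t\in\mathcal Q$, and $\phi_t$ is the encoder of $\hat q_t$, extended in a fixed way off its support. It predicts
$$\hat P_t(x'\mid x,a)=\hat T_t\big(\phi_{t+1}(x')\mid\phi_t(x),a\big)\,\hat q_{t+1}\big(x'\mid\phi_{t+1}(x')\big).$$

**Theorem 3.3 (Learning without controllability).** *Assume (A1), (A2) and (A3′). Replace the bracket in $\mathcal L_h$ by $-\frac12\log\hat P_t(x_{t+1}\mid x_t,a_t)$. Then Theorem 3.1 holds with $|\mathcal Q|$ in place of $|\Phi|$.*

Call the natural dynamics *persistent* if $T_{t,i}(s_i\mid s,a_0)\ge\frac12+\gamma$ for all $t,i,s$. Lemma A.8 shows that (A3′) holds for all persistent binary systems. It also holds, for any finite alphabets, when the no-op leaves the state unchanged apart from small uniform noise. Neither case requires any variable to be controllable.

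**Identifiability** Persistence also stops the relabelings from drifting, so the encoder recovers the variables themselves.

**Theorem 3.4 (Finite-sample identification).** *In the setting of Theorem 3.1, suppose that the environment and all candidates are persistent, and let $N\ge2$. With probability at least $1-\delta$, the model fitted at each stage $h<H$ admits relabelings $g_s$, $s\in\mathcal S$, such that on a fresh episode of that stage*
$$\Pr\big[\phi_t(x_t)\ne g_{s_h}(s_t)\text{ for some }t\ge h\big]\lesssim\frac{\log(N|\Phi|/\delta)}N.$$
*If $h=1$ and the initial law is a product, one relabeling serves for all episodes. The same holds in the setting of Theorem 3.3, with $|\mathcal Q|$ in place of $|\Phi|$.*

## 4 Evaluation of the Assumptions

We test the assumptions against two families of environments. Both have known parent sets, so both are polynomially learnable when the state is visible.

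**Theorem 4.1 (Lower bounds).** *For every $n\ge4$ there are two families of environments with binary variables, $K,H,|A|=O(n)$ and $\kappa\le6$. Their observations are bijections of the state, taken from a known class of size at most $2^{n+1}$.*

- *Family (a) satisfies (A1) and (A2), with $\eta=1/(20KH)$.*
- *Family (b) satisfies (A1) and is deterministic. From every state, each variable can be flipped on its own relative to the no-op outcome.*

*In either family, every learner that uses at most $2^n/10-1$ episodes has expected suboptimality at least $1/3$ on some member.*

**Noise alone is insufficient.** In family (a), the observation map hides a computation inside random bits that nothing can influence.

**Controllability alone is insufficient.** In family (b), the dynamics correct every single flip before it reveals anything. Now flip each bit of this family independently with probability $1/(20KH)$, initially and after each step. Then (A1)–(A3) hold with $\gamma=1/2$, and Theorem 3.1 applies. Noise that touches at most one episode in twenty reduces the sample complexity from exponential to polynomial.

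**The assumptions do not imply coverage.** In this noisy version of (b), each of $2^n$ distinct final states is reached with probability at least $0.95$ by some policy. No single distribution covers all policies with a subexponential density ratio.

## 5 Related Works

**Factored RL** With visible variables, polynomial guarantees are known for a given dependency graph (Kearns and Koller, 1999; Osband and Van Roy, 2014) and for an unknown one (Strehl et al., 2007; Rosenberg and Mansour, 2021). That local mechanisms extrapolate from local coverage is a familiar principle, used by Pitis et al. (2022) and Nam et al. (2026). Our contribution is to make it work when the variables are identified only locally, under names that need not agree between regions.

**RL with Rich Observations** Block MDP bounds scale with the number of latent states (Du et al., 2019; Mhammedi et al., 2023), which is exponential here.

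The closest result is FactoRL (Misra et al., 2021). It is polynomial in $K$ and oracle-efficient, under margin and reachability conditions and the assumption that different variables emit separate parts of the observation. We remove that separation entirely. In exchange we assume more about the dynamics, so neither theorem contains the other.

Amortila et al. (2024) allow arbitrary observation maps. Their positive results need pushforward coverability, latent states revealed in hindsight, or an online estimator of self-predictive models. The first is exponentially large in our class (Section 4), and we assume neither of the others.

**Disentanglement in Representation Learning** Comparing log-likelihood ratios to obtain a linear relation between true and learned statistics is a standard step in nonlinear ICA (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Population identifiability from actions is proved by Lachapelle et al. (2022), by Rodriguez-Sanchez et al. (2025), and recently for joint-embedding models by Liu et al. (2026). These theorems do not bound the cost of learning a policy.

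**Borrowed Tools** The no-op contrast and the tied inverse model come from ACF, which builds on Allen et al. (2021). The stagewise schedule is forward training (Ross and Bagnell, 2010). Lemma A.3 is an elementary relative of the theorem of Friedgut, Kalai and Naor (2002). The likelihood argument follows Zhang (2006). Family (a) uses the idea of randomized encodings (Applebaum et al., 2006), and family (b) uses triple redundancy (von Neumann, 1956).

## 6 Conclusion

With a small amount of noise, independent controllability gives an agent the exponential savings of factored RL from arbitrarily entangled observations. The agent does not need one consistent set of variables over the whole state space.

The guarantees are statistical. They assume exact loss minimization and exact planning in a known factored MDP, both of which can be computationally hard. They concern finite-valued variables, and the exponent is not optimized. Our loss differs from ACF's, so we do not settle its authors' conjecture that their ratio loss promotes sparsity. Continuous variables, dense action effects, and uncontrollable variables without an observation model remain open.

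## References

- Allen, Parikh, Gottesman, Konidaris. Learning Markov state abstractions for deep reinforcement learning. NeurIPS 2021.
- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.
- Applebaum, Ishai, Kushilevitz. Cryptography in NC⁰. SIAM J. Comput., 2006.
- Du, Krishnamurthy, Jiang, Agarwal, Dudík, Langford. Provably efficient RL with rich observations via latent state decoding. ICML 2019.
- Friedgut, Kalai, Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. Appl. Math., 2002.
- Hyvärinen, Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. NeurIPS 2016.
- Kearns, Koller. Efficient reinforcement learning in factored MDPs. IJCAI 1999.
- Khemakhem, Kingma, Monti, Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS 2020.
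- Lachapelle et al. Disentanglement via mechanism sparsity regularization. CLeaR 2022.
- Liu, Huang, Shi. I act therefore I am: When is JEPA's action-conditioning enough to learn causal mechanisms? arXiv:2609.31161, 2026.
- Mhammedi, Foster, Rakhlin. Representation learning with multi-step inverse kinematics. ICML 2023.
- Misra, Liu, Jin, Langford. Provable rich observation reinforcement learning with combinatorial latent states. ICLR 2021.
- Nam, Mahajan, Le Lidec, Balestriero, Klindt. AnyGoal: On world model generalization beyond expert rollouts. arXiv:2610.26844, 2026.
- Osband, Van Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS 2014.
- Pitis, Creager, Mandlekar, Garg. MoCoDA: Model-based counterfactual data augmentation. NeurIPS 2022.
- Rodriguez-Sanchez, Allen, Konidaris. From pixels to factors: Learning independently controllable state variables for reinforcement learning. arXiv:2510.02484, 2025.
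- Rosenberg, Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. NeurIPS 2021.
- Ross, Bagnell. Efficient reductions for imitation learning. AISTATS 2010.
- Strehl, Diuk, Littman. Efficient structure learning in factored-state MDPs. AAAI 2007.
- von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.
- Zhang. From ε-entropy to KL-entropy. Ann. Statist., 2006.

## A Theoretical Results

Until Section A.6 we assume (A1) and (A2). Fix a stage $h$, a policy for the earlier steps, and a candidate $M$. Actions are uniform from step $h$ onward.

Let $P_t(\cdot\mid s,a)$ be the true law of the next observation $x'$. Write $s'=\phi_{t+1}^*(x')$ and $z'=\phi_{t+1}(x')$. Let $B(s)$ be the Hamming ball of radius $\kappa$ around $s$. Since $|\mathcal S_i|\le1/\eta$ when $H\ge 2$, we have $|B(s)|\lesssim1$. (If $H=1$, we include this bound on $|\mathcal S_i|$ in (A2).) Every chain of $\lesssim$ below has length bounded by an absolute constant.

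### A.1 Preliminaries

**Definition A.1 (Frames and local errors).** For $t<H$, put
$$e_t(s)=\min_g\ \Pr_{x'\sim P_t(\cdot\mid s,a_0)}[z'\ne gs'],$$
where $g$ ranges over relabelings. Fix a minimizer $g_{t,s}$, called the *frame* at $s$. Writing $gT$ for the image of a law under $g$, define
$$m_t(u,z,g)=\max_a\Big\{\mathrm{TV}\big(\hat T_t(\cdot\mid z,a),\,gT_t(\cdot\mid u,a)\big)+|\hat R_t(z,a)-R_t(u,a)|\Big\}\le2,$$
$$d_t(u)=\mathbb E_{x\sim q_t(\cdot\mid u)}\,m_t(u,\phi_t(x),g_{t,u})^2,\qquad \mathcal D(M)=\sum_{t=h}^H\mathbb E\big[e_t(s_t)+d_t(s_t)\big].$$
At $t=H$, all transition terms are omitted, $e_H=0$, and the frames are the identity.

**Lemma A.2.**

(a) *If $s$ has a smooth law and $f\ge0$, then $\mathbb E\sum_{u\in B(s)}f(u)\lesssim\mathbb Ef(s)$. Every $s_t$ has a smooth law, and for $t\ge2$ this also holds conditionally on $s_{t-1}$.*

(b) *If $u\in B(s)$, then $P_t(\cdot\mid u,a)\lesssim P_t(\cdot\mid s,a')$ pointwise, for all $a,a'$.*

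(c) *For all states $s,v$ there are coefficients with $\sum_{u\in B(s)}|c_u|\lesssim1$ such that $f(v)=\sum_{u\in B(s)}c_uf(u)$ for every $\kappa$-local $f$.*

(d) *If $u\in B(s)$, then $\mathbf 1\{g_{t,u}\ne g_{t,s}\}\lesssim e_t(u)+e_t(s)$.*

(e) *If $\mu,\nu$ are positive laws on a finite set and $|\log(\mu/\nu)|\le b$, then $\mathbb E_\mu\log^2(\mu/\nu)\le(2+b)\,\mathrm{KL}(\mu\|\nu)$.*

*Proof.* (a) The left side is $\sum_uf(u)\Pr[s\in B(u)]$, and $\Pr[s\in B(u)]\le|B(u)|\eta^{-\kappa}\Pr[s=u]$. Product laws with factors at least $\eta$ are smooth, and so are their mixtures.

(b) By (A1), the two latent laws differ in at most $\kappa^2+2\kappa$ factors. Each such factor has ratio at most $1/\eta$. The emission is the same for both.

(c) Let $s^J$ agree with $v$ on $J\subseteq[K]$ and with $s$ elsewhere. Möbius inversion gives
$$f(v)=\sum_{J\subseteq[K]}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f(s^{J'}).$$
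The inner sum vanishes for any function that ignores a variable in $J$. For $\kappa$-local $f$, it therefore vanishes when $|J|>\kappa$. At most $(2K+1)^\kappa$ terms remain, all evaluated in $B(s)$.

(d) Two distinct relabelings disagree in some output coordinate, and that disagreement depends on at most two input variables. So they disagree with probability at least $\eta^2$ under $T_t(\cdot\mid s,a_0)$. When they disagree, at least one differs from $z'$. By (b), this has probability $\lesssim e_t(s)+e_t(u)$.

(e) With $y=\log(\mu/\nu)$, we have $\mathrm{KL}=\mathbb E_\mu[e^{-y}-1+y]$. The integrand is at least $y^2/2$ for $y\le0$. For $y\ge0$ it is at least $y^2/(2+y)$, because $e^{-y}\ge(2-y)/(2+y)$. ∎

### A.2 Local identification

**Lemma A.3 (Rigidity).** *Let $n=\sum_i(|\mathcal S_i|-1)$ and $\tau_0=1/(9n^2)$. Given additive functions $f_{iv}$, say that $z\in\mathcal S$ matches $y\in\mathcal S$ if*
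$$|\mathbf 1\{y_i=v\}-f_{iv}(z)|\le\tau_0\quad\text{for all }i,v.$$
*Let $(y,z)$ be a random pair in which $y$ has a smooth law and $z$ fails to match $y$ with probability $p$. Then $\Pr[z\ne gy]\lesssim p$ for some relabeling $g$.*

*Proof.* By Lemma A.2(a), the expected number of points of $B(y)$ that have no match is $\lesssim p$. If this expectation is at least one, then $1\lesssim p$ and there is nothing to prove. Otherwise there is a point $y^\circ$ such that every point of $B(y^\circ)$ has a match. Let $z^\circ$ match $y^\circ$. Rename values separately on the two sides so that $y^\circ=z^\circ=0$.

Let $\bar y\in\{0,1\}^n$ list the indicators $\mathbf 1\{y_i=v\}$ for $v\ne0$, in $K$ blocks, and define $\bar z$ likewise. Each $f_{iv}(z)-f_{iv}(0)$ is linear in $\bar z$. Subtracting the inequalities for the pair $(0,0)$, we obtain an $n\times n$ matrix $\Lambda$ with
$$\|\bar y-\Lambda\bar z\|_\infty\le2\tau_0\quad\text{for every matching pair.}$$

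For each unit vector $\bar y$, choose a match, and let these vectors $\bar z$ be the columns of a 0–1 matrix $Z$. Then $\Lambda Z=\mathrm{Id}+\Xi$, where every entry of $\Xi$ is at most $2\tau_0$ in absolute value. In the $\ell_\infty$ operator norm, $\|\Xi\|\le2n\tau_0\le1/2$. Hence $\Lambda$ and $Z$ are invertible, and
$$\|\Lambda^{-1}\|=\|Z(\mathrm{Id}+\Xi)^{-1}\|\le2n.$$
For every matching pair,
$$\|\bar z-Z\bar y\|_\infty\le2n\,\|\Lambda\bar z-\bar y-\Xi\bar y\|_\infty\le4n(n+1)\tau_0<1.$$
The vector on the left is integral, so $\bar z=Z\bar y$ exactly.

Since $\kappa\ge2$, every $y$ with two nonzero variables has a match. So the sum of two columns of $Z$ from different blocks has the form $\bar z$, whose entries sum to at most one within each block. Different column blocks therefore use disjoint sets of row blocks. These $K$ sets are nonempty, so each is a single row block. Each column is then a unit vector. Being invertible, $Z$ is a permutation matrix that respects the blocks. It defines a relabeling $g$ with $z=gy$ for every matching pair. ∎

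**Lemma A.4 (Contrasts give frames).** *Fix $t<H$ and a state $s$. Define*
$$f_{u,a}(s')=\log\frac{T_t(s'\mid u,a)}{T_t(s'\mid u,a_0)}\ \text{ under (A3)},\qquad f_{u,a}(s')=\log\frac{T_t(s'\mid u,a)}{T_t(s'\mid s,a_0)}\ \text{ under (A3′)}.$$
*There is $\tau\in(0,1]$ with $1/\tau\lesssim1$ such that the following holds. Suppose that for every $u\in B(s)$ and every $a$, some additive $\hat f_{u,a}$ satisfies*
$$\Pr_{P_t(\cdot\mid s,a_0)}\big[|f_{u,a}(s')-\hat f_{u,a}(z')|>\tau\big]\le p.$$
*Then $e_t(s)\lesssim p$.*

*Proof.* In both cases $u\mapsto f_{u,a}(s')$ is $\kappa$-local. By the assumption and Lemma A.2(c), each indicator $\mathbf 1\{s_i'=v\}$ is a constant plus a combination of the $f_{u,a}$ with $u\in B(s)$. The coefficients have total size at most some $C$ with $1\le C\lesssim1$. Put $\tau=\tau_0/C$, and form the same combinations of the $\hat f_{u,a}$. For these additive functions, $z'$ matches $s'$ except with probability at most $|B(s)||A|p$. Apply Lemma A.3. ∎

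### A.3 From local errors to optimal values

Along a trajectory, put $g_t=g_{t,s_t}$ and
$$\Delta_h=m_h(s_h,\phi_h(x_h),g_h),\qquad \Delta_t=\max_{u\in\mathcal S}m_t(u,g_{t-1}u,g_t)\quad(t>h).$$
The maximum runs over all states, visited or not.

**Proposition A.5 (Global agreement).** *We have $\sum_{t\ge h}\mathbb E\Delta_t^2\lesssim\mathcal D(M)$, and*
$$\mathbb E\max_a\big(\hat Q_h(\phi_h(x_h),a)-Q_h^*(s_h,a)\big)^2\lesssim\mathcal D(M).$$

*Proof.* By definition, $\mathbb E\Delta_h^2=\mathbb E\,d_h(s_h)$. Now let $t>h$, and fix the trajectory.

Both $\hat T_t(\cdot\mid g_{t-1}u,a)$ and $g_tT_t(\cdot\mid u,a)$ are product laws. Their total variation distance is at least each difference between corresponding marginal probabilities. It is also at most the sum of the absolute values of these differences. Each such difference is a $\kappa$-local function of $u$, and so is $\hat R_t(g_{t-1}u,a)-R_t(u,a)$. Lemma A.2(c) therefore gives
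$$\Delta_t^2\lesssim\sum_{u\in B(s_t)}m_t(u,g_{t-1}u,g_t)^2.\tag{1}$$

Let $p(u)=\Pr_{x\sim q_t(\cdot\mid u)}[\phi_t(x)\ne g_{t-1}u]$. If $g_{t,u}=g_t$, then $d_t(u)\ge(1-p(u))\,m_t(u,g_{t-1}u,g_t)^2$. Since $m_t\le2$, in all cases
$$m_t(u,g_{t-1}u,g_t)^2\le d_t(u)+4p(u)+4\cdot\mathbf 1\{g_{t,u}\ne g_t\}.$$
By Lemma A.2(d), for $u\in B(s_t)$ the right side is
$$\lesssim d_t(u)+e_t(u)+e_t(s_t)+p(u).\tag{2}$$

The function $p$ depends on the trajectory only through $s_{t-1}$. By Lemma A.2(a) and (b),
$$\mathbb E\Big[\sum_{u\in B(s_t)}p(u)\,\Big|\,s_{t-1}\Big]\lesssim\Pr\big[\phi_t(x_t)\ne g_{t-1}s_t\mid s_{t-1}\big]\lesssim e_{t-1}(s_{t-1}).\tag{3}$$
Insert (2) into (1), use (3), and apply Lemma A.2(a) to the remaining terms. This gives
$$\mathbb E\Delta_t^2\lesssim\mathbb E\big[d_t(s_t)+e_t(s_t)+e_{t-1}(s_{t-1})\big],$$
which proves the first claim.

For the second, fix the trajectory again. For $t>h$, let $\omega_t=\max_u|\hat V_t(g_{t-1}u)-V_t^*(u)|$, with $\omega_{H+1}=0$. Values lie in $[0,H]$, so the two Bellman equations give
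$$|\hat Q_t(g_{t-1}u,a)-Q_t^*(u,a)|\le H\Delta_t+\omega_{t+1}\quad\text{for all }u,a.$$
Hence $\omega_t\le H\Delta_t+\omega_{t+1}$. The same comparison at step $h$, between $\phi_h(x_h)$ and $s_h$, yields
$$\max_a|\hat Q_h(\phi_h(x_h),a)-Q_h^*(s_h,a)|\le H\sum_{t=h}^H\Delta_t.$$
Square, apply Cauchy–Schwarz, and take expectations. ∎

### A.4 The loss controls the local errors

Let $\ell=\mathcal L_h(M)-\mathcal L_h(M^*)$ be the excess loss on one episode.

**Lemma A.6.** *Under (A3), $\mathcal D(M)\lesssim\mathbb E\ell$, $\ \mathbb E\ell^2\lesssim\mathbb E\ell$ and $|\ell|\lesssim1$.*

*Proof.* Given $s_t=u$, let $\mathsf{inv}_t(u)$, $\mathsf{fwd}_t(u)$ and $\mathsf{rew}_t(u)$ be the expected excesses of the three loss terms at step $t$, without the weight $\beta$. Write $z=\phi_t(x)$, and let $I_t^*$ be the inverse model of $M^*$. Since the action is uniform, $I_t^*(\cdot\mid u,s')$ is its conditional law given $(x,x')$. Thus
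$$\mathsf{inv}_t(u)=\mathbb E\,\mathrm{KL}\big(I_t^*(\cdot\mid u,s')\,\|\,\hat I_t(\cdot\mid z,z')\big),\qquad \mathsf{rew}_t(u)=\mathbb E\big(\hat R_t(z,a)-R_t(u,a)\big)^2.$$
Every log probability in the loss lies in $[-b,0]$, where $b=K\log(1/\eta)+\log|A|\lesssim1$. This proves $|\ell|\lesssim1$.

*The inverse term controls the frames.* For fixed $x$, the function
$$\hat f^x_a(z')=\log\frac{\hat T_t(z'\mid z,a)}{\hat T_t(z'\mid z,a_0)}$$
is additive, and
$$f_{u,a}(s')-\hat f_a^x(z')=\log\frac{I_t^*(a\mid u,s')}{\hat I_t(a\mid z,z')}-\log\frac{I_t^*(a_0\mid u,s')}{\hat I_t(a_0\mid z,z')}.$$
Sparse effects give $I_t^*(a\mid u,s')\ge\eta^{2\kappa}/|A|$ for every $a$. By Lemma A.2(e), the square of the left side is therefore $\lesssim\mathrm{KL}(I_t^*\|\hat I_t)$ pointwise.

Given $u$, the observations $x$ and $x'$ are independent, and the law of $x'$ is at least $P_t(\cdot\mid u,a_0)/|A|$. So some $x$ emitted by $u$ satisfies, for every $a$,
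$$\mathbb E_{P_t(\cdot\mid u,a_0)}\big(f_{u,a}(s')-\hat f_a^x(z')\big)^2\lesssim\mathsf{inv}_t(u).$$
If $u\in B(s)$, Lemma A.2(b) transfers this bound to $P_t(\cdot\mid s,a_0)$. Markov's inequality and Lemma A.4 give $e_t(s)\lesssim\sum_{u\in B(s)}\mathsf{inv}_t(u)$. By Lemma A.2(a),
$$\mathbb E\,e_t(s_t)\lesssim\mathbb E\,\mathsf{inv}_t(s_t).\tag{4}$$

*The forward term is nearly a divergence.* Define
$$\mathsf{kl}_t(u)=\mathbb E\log\frac{T_t(s'\mid u,a)}{\hat T_t(g_{t,u}s'\mid z,a)}=\mathbb E_{x,a}\,\mathrm{KL}\big(g_{t,u}T_t(\cdot\mid u,a)\,\|\,\hat T_t(\cdot\mid z,a)\big)\ge0.$$
The integrands of $\mathsf{kl}_t(u)$ and $\mathsf{fwd}_t(u)$ agree unless $z'\ne g_{t,u}s'$. That event has probability at most $\eta^{-\kappa}e_t(u)$, and on it they differ by at most $b$. By (4),
$$\mathbb E\,\mathsf{kl}_t(s_t)\le\mathbb E\,\mathsf{fwd}_t(s_t)+C\,\mathbb E\,\mathsf{inv}_t(s_t)$$
for some $C\lesssim1$ that does not depend on $\beta$. Choose $c_0$ so that $\beta\ge C+1$. Then
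$$\mathbb E\ell\ge\sum_t\mathbb E\big[\mathsf{inv}_t(s_t)+\mathsf{kl}_t(s_t)+\mathsf{rew}_t(s_t)\big].\tag{5}$$
Pinsker's inequality gives $d_t\lesssim\mathsf{kl}_t+\mathsf{rew}_t$. With (4) and (5), this proves $\mathcal D(M)\lesssim\mathbb E\ell$.

*Second moment.* By Lemma A.2(e), the excess inverse term has conditional second moment $\lesssim\mathsf{inv}_t$. Splitting on the event $z'=g_{t,u}s'$ shows that the excess forward term has conditional second moment $\lesssim\mathsf{kl}_t+e_t$. The excess reward term is at most $2|\hat R_t-R_t|$ in absolute value. Cauchy–Schwarz, (4) and (5) now give $\mathbb E\ell^2\lesssim\mathbb E\ell$. ∎

**Proof of Theorem 3.2.** Combine Proposition A.5 and Lemma A.6. ∎

For the observation model of Theorem 3.3, let $\mathrm{Hel}^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, and define
$$Y=\frac12\sum_{t=h}^H\Big[\mathrm{Hel}^2\big(P_t(\cdot\mid s_t,a_t),\hat P_t(\cdot\mid x_t,a_t)\big)+\big(\hat R_t(z_t,a_t)-R_t(s_t,a_t)\big)^2\Big]\le\frac{3H}2.$$

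**Lemma A.7.** *Under (A3′), $\mathcal D(M)\lesssim\mathbb EY$.*

*Proof.* Let $\Gamma_t(u)$ be the expected Hellinger term given $s_t=u$. Choose an observation $x_u$ emitted by $u$ such that this term is at most $|A|\Gamma_t(u)$ for every action.

Take $\tau$ from Lemma A.4. Consider the set of $x'$ on which $\log P_t(x'\mid u,a)$ and $\log\hat P_t(x'\mid x_u,a)$ differ by more than $\tau/2$. On this set, $(\sqrt{P_t}-\sqrt{\hat P_t})^2\ge(\tau/8)^2P_t$. Its probability under $P_t(\cdot\mid u,a)$ is therefore $\lesssim\Gamma_t(u)$. If $u\in B(s)$, Lemma A.2(b) gives the same bound under $P_t(\cdot\mid s,a_0)$.

Outside the sets for $(u,a)$ and $(s,a_0)$, subtract the two log-likelihood comparisons. The true emission cancels, and so does the learned one. What remains is
$$\left|f_{u,a}(s')-\log\frac{\hat T_t(z'\mid\phi_t(x_u),a)}{\hat T_t(z'\mid\phi_t(x_s),a_0)}\right|\le\tau.$$
The second term is additive in $z'$. Lemmas A.4 and A.2(a) give $\mathbb E\,e_t(s_t)\lesssim\mathbb E\,\Gamma_t(s_t)$.

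Finally, $z'$ has law $\hat T_t(\cdot\mid z,a)$ under $\hat P_t(\cdot\mid x,a)$. By data processing and the triangle inequality,
$$\mathrm{TV}\big(\hat T_t(\cdot\mid z,a),g_{t,u}T_t(\cdot\mid u,a)\big)\le\mathrm{Hel}\big(P_t(\cdot\mid u,a),\hat P_t(\cdot\mid x,a)\big)+\eta^{-\kappa}e_t(u).$$
Square, sum over actions, add the reward errors and average. This gives $\sum_t\mathbb E\,d_t(s_t)\lesssim\mathbb EY$. ∎

### A.5 Finite samples

**Proof of Theorems 3.1 and 3.3.** Condition on the earlier stages, so that the $N$ episodes of stage $h$ are independent and identically distributed. Write $\Phi$ for $\mathcal Q$ in the case of Theorem 3.3. We show that, with probability at least $1-\delta/H$, the fitted candidate $\hat M$ satisfies
$$\mathcal D(\hat M)\lesssim\zeta:=\frac{\log(N|\Phi|/\delta)}N.\tag{6}$$

By Lemma A.2(c), all transition factors and rewards are Lipschitz functions, with constant $\lesssim1$, of their $\lesssim1$ values on one fixed ball. The factors are at least $\eta$, so their logarithms are Lipschitz too. Partition these values into a fine grid. For each choice of encoders or emissions, keep one candidate from each nonempty cell.

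This gives a finite set $\mathcal N$ with $\log|\mathcal N|\lesssim\log(N|\Phi|)$. Every candidate has a representative in $\mathcal N$ whose loss is within $1/N$ of its own wherever that loss is finite. In the case of Theorem 3.3, its $Y$ is also within $1/N$. Since $M^*$ is a candidate, the representative of $\hat M$ has total empirical excess loss at most $1$.

*Under (A3).* Let $\bar\ell$ be the average excess loss. Lemma A.6, Bernstein's inequality and a union bound show that, with probability at least $1-\delta/H$, every member of $\mathcal N$ satisfies $\mathbb E\ell\le2\bar\ell+C\zeta$ with $C\lesssim1$. Hence $\hat M$ has $\mathbb E\ell\lesssim\zeta$, and Lemma A.6 gives (6).

*Under (A3′).* Condition on the episode up to $(x_t,a_t)$, and write $\xi=\hat R_t-R_t$. The reward and the next observation are conditionally independent. By Hoeffding's lemma, the exponential of minus the excess loss at step $t$ has conditional mean
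$$\big(1-\tfrac12\mathrm{Hel}^2\big)\,\mathbb E\,e^{-\xi^2+2\xi(r_t-R_t)}\le e^{-(\mathrm{Hel}^2+\xi^2)/2}.$$
Iterating gives $\mathbb Ee^{Y-\ell}\le1$. Also $e^{-Y}\le1/(1+Y)\le1-Y/(3H)$. By Cauchy–Schwarz,
$$\mathbb Ee^{-\ell/2}\le\big(\mathbb Ee^{-Y}\big)^{1/2}\le e^{-\mathbb EY/(6H)}.$$
So a fixed candidate has total empirical excess loss at most $1$ with probability at most $e^{1/2-N\mathbb EY/(6H)}$. A union bound over $\mathcal N$ shows that $\hat M$ has $\mathbb EY\lesssim\zeta$ with the required probability. Lemma A.7 gives (6).

*The policy.* With probability at least $1-\delta$, (6) holds at every stage. By telescoping, the suboptimality of $\pi$ equals
$$\sum_{h=1}^H\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,\pi_h(x_h))\big].$$
Since $\pi_h$ is greedy, the $h$-th term is at most $2\,\mathbb E_\pi\max_a|\hat Q_h(\phi_h(x_h),a)-Q_h^*(s_h,a)|$, computed with the model of stage $h$. The law of $(s_h,x_h)$ under $\pi$ is exactly its law at that stage. By Proposition A.5 and (6), the sum is $\lesssim\sqrt\zeta$. This is at most $\varepsilon$ for the stated $N$. ∎

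**Proof of Theorem 3.4.** By persistence, each coordinate of $\hat T_t(\cdot\mid z,a_0)$ puts mass at least $\frac12+\gamma$ on the corresponding coordinate of $z$. The same holds for $gT_t(\cdot\mid u,a_0)$ and $gu$. Hence, for $t<H$, the inequality $m_t(u,z,g)<2\gamma$ forces $z=gu$.

If $\Delta_t<2\gamma$ for all $h\le t<H$, it follows that $\phi_h(x_h)=g_hs_h$ and $g_h=g_{h+1}=\dots=g_{H-1}$. By Proposition A.5 and Markov's inequality, this condition fails with probability $\lesssim\mathcal D(\hat M)$. By (3), the probability that $\phi_t(x_t)\ne g_{t-1}s_t$ for some $t>h$ is also $\lesssim\mathcal D(\hat M)$. Now apply (6).

Suppose $h=1$ and the initial law is a product. Draw two independent initial states $s,\tilde s$, and turn one into the other a coordinate at a time. Every intermediate state has the initial law. Lemma A.2(d) gives $\Pr[g_{1,s}\ne g_{1,\tilde s}]\lesssim\mathbb E\,e_1(s_1)$. Fixing the best $\tilde s$ gives a single relabeling. ∎

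**Lemma A.8 (Examples of variability).** *Condition (A3′) holds in each of the following cases.*

(i) *The variables are binary and the natural dynamics are persistent.*

(ii) *We have $T_{t,i}(v\mid s,a_0)=\eta\le1/(2|\mathcal S_i|)$ for all $v\ne s_i$. Here one may take $\gamma=1$.*

*Proof.* (i) The no-op log ratio between $s\in\{0,1\}^K$ and its complement is a constant plus $\langle c(s),s'\rangle$. Persistence gives $(2s_i-1)c_i(s)\ge8\gamma$. Hence $\max_s\langle w,c(s)\rangle\ge8\gamma\|w\|_1$ for every $w\in\mathbb R^K$. By separation, the convex hull of the $c(s)$ contains $[-8\gamma,8\gamma]^K$. In particular, it contains $\pm\gamma$ times each unit vector.

(ii) Take two states that differ only in variable $i$, where their values are $v$ and $w$. Their no-op log ratio is $\lambda(\mathbf 1\{s_i'=v\}-\mathbf 1\{s_i'=w\})$, with $\lambda\ge\log3>1$. Divide by $\lambda$ and average over $w\in\mathcal S_i$. ∎

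### A.6 Lower bounds

**Proof of Theorem 4.1.** Both families are indexed by a password $\theta\in\{0,1\}^n$, drawn uniformly, and have $H=2n+1$. The state contains a register $y\in\{0,1\}^n$, initially zero. At step $t\le n$, action $a_1$ sets $y_t=1$. At later steps it acts as the no-op. Bits keep their values unless stated otherwise, and only step $H$ is rewarded. If the learner uses $N$ episodes, we count the evaluation of its policy as episode $N+1$.

*Family (a).* Add a register $w\in\{0,1\}^n$. It is initially uniform and is redrawn uniformly in each of the first $n$ transitions. At step $n+1$ it is replaced by $L_yw$, where, with cyclic indices,
$$(L_yw)_i=w_i\oplus\big(\mathbf 1\{y_i=\theta_i\}\,w_{i+1}\big).$$
At step $n+j$, for $2\le j\le n$, replace $w_1$ by $w_1\oplus w_j$. The reward is $\mathbf 1\{w_1=0\}$. Initially and after each transition, flip every bit independently with probability $\eta=1/(20KH)$. Then (A1) and (A2) hold with $\kappa=3$.

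If $y=\theta$, then $L_yw$ has even parity. With probability at least $0.95$ no bit is ever flipped, so entering the password has value at least $0.95$.

If $y_j\ne\theta_j$ for some $j$, then $L_y$ is invertible over $\mathbb F_2$. Indeed, $L_yw=0$ forces $w_j=0$, then $w_{j-1}=0$, and so on around the cycle.

At step $n+1$, the agent observes $(y,L_yw)$ if $y\ne\theta$, and $(y,w)$ otherwise. This is a bijection. At every other step it observes the state. The class of observation maps has size at most $2^n+1$.

Compare this with a null environment in which $L_y$ is always the identity. There, every policy has value $1/2$. At step $n+1$, the register $w$ is uniform and independent of $y$ and of the past. If $y\ne\theta$, the same is true of $L_yw$, and the next state is the current observation plus noise, just as in the null environment.

The two interactions can therefore be coupled to agree until some episode has $y=\theta$ at step $n+1$. The null interaction is independent of $\theta$, so this happens with probability at most $(N+1)2^{-n}\le0.1$. The learner's average value is at most $0.6$, which leaves a gap of at least $0.35$.

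*Family (b).* Use the logical bits $y_1,\dots,y_n$ and one more logical bit $c$, initially one. At step $n+j$, for $1\le j\le n$, replace $c$ by $c\cdot\mathbf 1\{y_j=\theta_j\}$. The reward is $c$.

Store each logical bit in three state variables. Every transition, and the reward, reads logical bits by majority. Every transition writes its result to all three copies. For each state variable, add an action that performs the no-op transition and then flips that variable. Then (A1) holds with $\kappa=6$, and each variable can be flipped on its own from every state.

At step $t$, the observation is the state with all three copies of $c$ XORed with
$$\mathbf 1\{y_j=\theta_j\text{ for all }1\le j\le t-n-1\},$$
where $y$ is read by majority. This is a bijection determined by a prefix of $\theta$, so there are fewer than $2^{n+1}$ such maps.

Along any trajectory, at most one variable at a time differs from its logical value, so every majority is correct. The logical value of $c$ then equals the displayed indicator, and the XOR cancels it. The observations thus depend only on the actions, and the reward is zero unless the agent enters $\theta$.

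Couple this with the environment that has the same observations and zero reward. As before, the learner's average value is at most $(N+1)2^{-n}\le0.1$, whereas the optimal value is $1$. ∎
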